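# A leave-one-out proof of the limit theorems for penalized event-specific rate models

Claude

*Autonomous unpublished manuscript*

## Summary

Bouaziz & Guilloux (2013) obtain the consistency and limit distribution of total variation penalized estimators in an additive and a multiplicative rate model for recurrent events. We prove both theorems by one elementary argument. Deleting one subject at a time shows that the score differs from a sum of independent vectors by a term of bounded second moment. No empirical process theory, martingale theory or uniform convergence in time is needed. The proof also gives a rate of consistency, and it requires neither regular covariate paths nor positive at-risk probabilities.

*Some key words:* Aalen model; Cox model; Leave-one-out; Recurrent events; Total variation penalty.

## 1. Introduction

When a patient can experience the same event several times, the effect of a treatment may change from one recurrence to the next. Prentice et al. (1981) allow for this with a Cox model stratified by event number. Additive models are studied in Lin & Ying (1994) for survival data and in Scheike (2002) for recurrent events. Bouaziz & Guilloux (2013) stratify models of both kinds and penalize the total variation of each coefficient across events. Their Theorems 1 and 2 describe the resulting estimators in large samples.

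The difficulty in these theorems is that only a rate is modelled. The residual processes need not be martingales, so the treatments of Cox regression in Andersen & Gill (1982) and Hjort & Pollard (1993) do not apply. One must still show that the risk-set average of the covariates can be replaced in the score by its limit. Lin et al. (2000) do so by empirical process theory, and Bouaziz & Guilloux (2013) take the same route. They combine a functional central limit theorem, laws of large numbers uniform in time, and a lemma on random integrands of bounded variation. They conclude with the weak convergence of minimizers of convex processes, as in Knight & Fu (2000).

We replace these tools by a variance calculation. The risk-set average at time $t$ involves a subject only through that subject's state at time $t$, which is exactly what the rate conditions on. Each term of the replacement error is therefore centred given the other subjects. Moreover, removing one of $m$ subjects at risk moves the average by $O(1/m)$. These two facts bound the variance of the error.

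The covariance identity behind this calculation is known. It is used for stable learning algorithms by Feldman & Vondrák (2018) and Bousquet et al. (2020). The closest work is Chen et al. (2022), who use it to avoid Donsker conditions in semiparametric moment problems. Our last step, a comparison of two minimizers, follows the idea of Hjort & Pollard (1993). Our contribution is the application to rate models, and we prove both devices where they are used.

Section 2 recalls the models and estimators, Section 3 states the results, and Section 4 comments on them. All proofs are in the Appendix.

## 2. Models and algorithm

### 2.1. Models

Let $N^*$ count the recurrent events, let $D$ be the terminal time, and let $X$ be a jointly measurable covariate process in $\mathbb R^p$. Vectors are columns, $x^{\otimes2}=xx^\top$, $|\cdot|$ is the Euclidean norm, integrals run over $[0,\tau]$, and $0/0=0$. For $s=1,\dots,B$, the rate of the $s$th event is given by

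$$
E\{dN^*(t)\mid X(t),\,D\ge t,\,N^*(t-)=s-1\}=\rho_0(t,s,X(t))\,dt .
$$

The multiplicative and additive models are respectively

$$
\rho_0(t,s,x)=\alpha_0(t,s)\exp\{x^\top\beta_0(s)\},\qquad \rho_0(t,s,x)=\alpha_0(t,s)+x^\top\beta_0(s).
$$

As usual, the baseline functions $\alpha_0(\cdot,s)$ are understood to be integrable on $[0,\tau]$.

With a censoring time $C$, put $T=D\wedge C$ and $N(t)=N^*(t\wedge C)$. We observe $n$ independent and identically distributed subjects, indexed by $i$.

**Assumption 1.** The conditional expectation defining the rate is unchanged when $D\ge t$ is replaced by $T\ge t$.

**Assumption 2.** Almost surely, $N(\tau)\le B$.

Bouaziz & Guilloux (2013) also require every stratum to have positive probability at every time. We do not need this condition, which fails at $t=0$ for $s\ge2$ when $N(0)=0$.

The at-risk indicator and the residual process for the $s$th event are

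$$
Y^s(t)=\mathbf 1\{T\ge t,\,N(t-)=s-1\},\qquad dM^s(t)=Y^s(t)\{dN(t)-\rho_0(t,s,X(t))\,dt\}.
$$

The original paper indexes this stratum by $N(t)=s-1$ in the rate and by $N(t)=s$ in the criteria. We use the left limit throughout, so that the two agree.

### 2.2. Inference in the multiplicative model

The criterion is the negative partial log-likelihood

$$
L_n(\beta)=-\frac1n\sum_{s=1}^B\sum_{i=1}^n\int\Big[X_i(t)^\top\beta(s)-\log\sum_{j=1}^nY_j^s(t)\exp\{X_j(t)^\top\beta(s)\}\Big]Y_i^s(t)\,dN_i(t).
$$

### 2.3. Inference in the additive model

With $\bar X^s=\sum_iY_i^sX_i/\sum_iY_i^s$, the criterion is

$$
L_n(\beta)=\sum_{s=1}^B\{\beta(s)^\top H_n(s)\beta(s)-2h_n(s)^\top\beta(s)\},
$$

where

$$
H_n(s)=\frac1n\sum_i\int(X_i-\bar X^s)^{\otimes2}Y_i^s\,dt,\qquad h_n(s)=\frac1n\sum_i\int(X_i-\bar X^s)Y_i^s\,dN_i .
$$

### 2.4. A total-variation penalty

Write $\Delta\beta^j(s)=\beta^j(s)-\beta^j(s-1)$, and let $\lambda_n\ge0$. In either model, $\hat\beta$ is any measurable minimizer over $\mathbb R^{pB}$ of the convex function

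$$
\Gamma_n(\beta)=L_n(\beta)+\frac{\lambda_n}{n}\sum_{j=1}^p\sum_{s=2}^B|\Delta\beta^j(s)| .
$$

It is defined arbitrarily when no minimizer exists. The proof shows that this event has probability tending to zero.

## 3. Asymptotic results

**Assumption 3.** For some constant $K$, $\sup_t|X(t)|\le K$ almost surely.

Bouaziz & Guilloux (2013) assume that $X$ has bounded variation, and deduce that its exponentially weighted moments are bounded. Their condition is thus to be read as in Lin et al. (2000), with a nonrandom bound on $|X(0)|+\int|dX|$, and it implies Assumption 3. Proposition 1 below covers unbounded covariates as well.

Set $b(s)=0$ in the additive model and $b(s)=\beta_0(s)$ in the multiplicative model. With $w^s(t)=Y^s(t)\exp\{X(t)^\top b(s)\}$, define

$$
e(s,t)=\frac{E\{w^s(t)X(t)\}}{E\,w^s(t)},\qquad v(s,t)=\frac{E[w^s(t)\{X(t)-e(s,t)\}^{\otimes2}]}{E\,w^s(t)} .
$$

The limiting matrices in the additive and multiplicative models are respectively

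$$
H(s)=E\int v(s,t)Y^s(t)\,dt,\qquad \Sigma(s)=E\int v(s,t)Y^s(t)\,dN(t).
$$

In each model, let $\xi=(\xi(1),\dots,\xi(B))$ be a centred Gaussian vector with

$$
\operatorname{cov}\{\xi(s),\xi(r)\}=E\{\psi(s)\psi(r)^\top\},\qquad \psi(s)=\int\{X(t)-e(s,t)\}\,dM^s(t).
$$

Finally, define the convex function

$$
P(u)=\sum_{j=1}^p\sum_{s=2}^B\Big[|\Delta u^j(s)|\,\mathbf 1\{\Delta\beta_0^j(s)=0\}+\operatorname{sgn}\{\Delta\beta_0^j(s)\}\,\Delta u^j(s)\,\mathbf 1\{\Delta\beta_0^j(s)\ne0\}\Big].
$$

**Theorem 1.** *In the additive model, let Assumptions 1–3 hold and let every $H(s)$ be nonsingular.*

1. *If $\lambda_n/n\to0$, then $\hat\beta-\beta_0=O_P(n^{-1/2}+\lambda_n/n)$. In particular, $\hat\beta$ is consistent.*
2. *If $\lambda_n/\sqrt n\to\lambda_0\ge0$, then $\sqrt n(\hat\beta-\beta_0)$ converges in distribution to*

$$
\operatorname*{argmin}_{u\in\mathbb R^{pB}}\Big[\sum_{s=1}^B\{u(s)^\top H(s)u(s)-2u(s)^\top\xi(s)\}+\lambda_0P(u)\Big].
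$$

**Theorem 2.** *In the multiplicative model, let Assumptions 1–3 hold and let every $\Sigma(s)$ be nonsingular.*

1. *If $\lambda_n/n\to0$, then $\hat\beta-\beta_0=O_P(n^{-1/2}+\lambda_n/n)$. In particular, $\hat\beta$ is consistent.*
2. *If $\lambda_n/\sqrt n\to\lambda_0\ge0$, then $\sqrt n(\hat\beta-\beta_0)$ converges in distribution to*

$$
\operatorname*{argmin}_{u\in\mathbb R^{pB}}\Big[\sum_{s=1}^B\{\tfrac12u(s)^\top\Sigma(s)u(s)+u(s)^\top\xi(s)\}+\lambda_0P(u)\Big].
$$

Finite variation of each path, with no moment condition, is not enough for these statements to make sense. Take one uncensored event with hazard $1+X$, where $X\ge0$ is constant in time and $EX<\infty=EX^2$. Then $H(1)$ is finite and positive, but $\psi(1)$ has infinite variance. Moment conditions do suffice.

**Proposition 1.** *Both theorems remain true without Assumption 3, provided that $E|\psi(s)|^2<\infty$ for every $s$ and that the following quantities are bounded over the pairs $(s,t)$ with $EY^s(t)>0$:*

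- *in the additive model, $E\{|X(t)|^2\mid Y^s(t)=1\}$;*
- *in the multiplicative model, $E[\exp\{k|X(t)|\}\mid Y^s(t)=1]$, for each fixed $k>0$.*

## 4. Discussion

The original theorems specify the covariance of each $\xi(s)$. We have also given the covariances between strata, which matter because the penalty links the strata. They vanish when the rate is an intensity, since the $M^s$ are then orthogonal martingales. The variance calculation in the original proof omits them, but they can be nonzero.

For example, take $B=\tau=2$, no death or censoring, and a symmetric sign $X$ independent of $N$, so that $\psi(s)=XM^s(2)$. Let $S$ be standard exponential. The first event occurs at $S$ if $S\le1$, and never otherwise. The second occurs exactly when $S\le1/2$, at an independent uniform time in $(1,2)$. The centred variable $E\{M^2(2)\mid S\}$ is positive for $S\le1/2$, negative for $1/2<S\le1$, and zero otherwise. Since $M^1(2)=1-S$ for $S\le1$, we get $E\{\psi(1)\psi(2)\}=E\{(1/2-S)M^2(2)\}>0$.

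Bouaziz & Guilloux (2013) raise the question of finite-sample results. Lemma A1 below holds for every $n$ and may be useful there, although it controls only a second moment.

## Appendix: Proofs

### A key relation

Until the proof of the theorems, we fix a stratum $s$ and drop it from the notation. The letter $c$ denotes constants that depend on neither $n$ nor $t$. Put $\rho_i(t)=\rho_0(t,s,X_i(t))$ and $a(t)=1+|\alpha_0(t,s)|$. Then $a$ is integrable and $0\le Y_i\rho_i\le c\,aY_i$.

Let $m(t)=\sum_iY_i(t)$ and $W(t)=\sum_iw_i(t)$. Let $\bar X(t)$ and $V(t)$ be the mean and covariance matrix of the $X_i(t)$ under the weights $w_i(t)/W(t)$. Both are zero when $m(t)=0$. Write $\bar X_{-j}$ for $\bar X$ computed without subject $j$, and $\mathcal F_{-j}$ for the data of all subjects except $j$.

On $\{T\ge t\}$, the processes $N$ and $N^*$ agree up to time $t$. Assumption 1 therefore gives $E\{Y_i\,dN_i(t)\mid X_i(t),Y_i(t)\}=Y_i\rho_i\,dt$. Let $g(t)$ be a measurable function of $t$, $X_i(t)$, $Y_i(t)$ and $\mathcal F_{-i}$. Since the subjects are independent,

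$$
E\Big(\int gY_i\,dN_i\Bigm|\mathcal F_{-i}\Big)=E\Big(\int gY_i\rho_i\,dt\Bigm|\mathcal F_{-i}\Big)\tag{A1}
$$

whenever $g\ge0$ or $E\int|g|Y_i\rho_i\,dt<\infty$. The processes $\bar X$, $\bar X_{-j}$ and $V$ are all of this form.

### Decomposition of the criteria

Let $\ell_n$ be the term of $L_n$ belonging to the stratum. Set $\kappa=2$ and $d\nu_i=Y_i\,dt$ in the additive model. Set $\kappa=1$ and $d\nu_i=Y_i\,dN_i$ in the multiplicative model. Differentiation gives, in both cases,

$$
\nabla\ell_n(\beta_0)=-\frac\kappa n\sum_i\int(X_i-\bar X)\,dM_i,\qquad \nabla^2\ell_n(\beta_0)=\frac\kappa n\sum_i\int V\,d\nu_i .\tag{A2}
$$

For the gradient we have used $\sum_iw_i(X_i-\bar X)=0$. This shows that $\sum_i(X_i-\bar X)Y_i\rho_i$ equals $mV\beta_0$ in the additive model and zero in the multiplicative model.

### Two technical lemmas

**Lemma A1.** *For every $n$,*

$$
E\Big|\sum_{i=1}^n\int(\bar X-e)\,dM_i\Big|^2\le c .
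$$

*Proof.* For $j\ne i$, put

$$
R_i=\int(\bar X-e)\,dM_i,\qquad R_{ij}=\int(\bar X_{-j}-e)\,dM_i .
$$

By (A1), both are centred given $\mathcal F_{-i}$. They are therefore orthogonal to $R_{ji}$, which does not involve subject $i$. Likewise, $R_j$ is orthogonal to $R_{ij}$. Hence

$$
E(R_i^\top R_j)=E\{(R_i-R_{ij})^\top(R_j-R_{ji})\}.
$$

The inequality $2x^\top y\le|x|^2+|y|^2$ now yields

$$
E\Big|\sum_iR_i\Big|^2\le\sum_iE|R_i|^2+\sum_{i\ne j}E|R_i-R_{ij}|^2 .\tag{A3}
$$

The measure $Y_i(dN_i+\rho_i\,dt)$ dominates $|dM_i|$ and has mass at most $B+c\int a\,dt$. For $g$ as in (A1), the Cauchy–Schwarz inequality followed by (A1) gives

$$
E\Big|\int g\,dM_i\Big|^2\le c\int E(Y_i|g|^2)\,a\,dt .\tag{A4}
$$

Since $\sum_iY_i=m$, the right side of (A3) is at most

$$
c\int E\Big(m|\bar X-e|^2+m\sum_j|\bar X-\bar X_{-j}|^2\Big)\,a\,dt .
$$

It remains to bound this expectation by a constant. Fix $t$ and condition on $Y_1(t),\dots,Y_n(t)$, with $m\ge1$. The weights of the subjects at risk lie between $\exp(-K|b|)$ and $\exp(K|b|)$, so $W\ge m/c$. Also,

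$$
\bar X-e=\frac1W\sum_jw_j(X_j-e),\qquad \bar X-\bar X_{-j}=\frac{w_j}{W}(X_j-\bar X_{-j}).\tag{A5}
$$

The first sum consists of $m$ independent bounded terms, which are centred by the definition of $e$. Thus $m|\bar X-e|^2$ has conditional mean at most $c$. The second identity gives $|\bar X-\bar X_{-j}|\le cY_j/m$, so that $m\sum_j|\bar X-\bar X_{-j}|^2\le c$. $\square$

**Lemma A2.** *If $\delta_n\to0$, then*

$$
\sup_{|\beta-\beta_0|\le\delta_n}\Big|\nabla^2\ell_n(\beta)-\kappa E\int v\,d\nu_1\Big|=o_P(1).
$$

*Proof.* In the additive model, the Hessian does not depend on $\beta$. In the multiplicative model, the third derivatives of $\ell_n$ are weighted third central moments of the covariates, integrated against $n^{-1}\sum_id\nu_i$. They are bounded by $(2K)^3B$. It is therefore enough to consider $\beta=\beta_0$.

Fix $t$. If $EY(t)>0$, then $V(t)\to v(t)$ almost surely by the law of large numbers. Otherwise both vanish almost surely. As $V$ and $v$ are bounded, (A1) and dominated convergence give

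$$
E\Big|\frac1n\sum_i\int(V-v)\,d\nu_i\Big|\le c\int E|V-v|\,a\,dt\longrightarrow0 .\tag{A6}
$$

Thus $V$ may be replaced by $v$ in (A2), and the law of large numbers for the variables $\int v\,d\nu_i$ completes the proof. $\square$

### Proof of Theorems 1 and 2

We now consider all strata together. Let $Q$ be block diagonal, with blocks $2H(s)$ in the additive model and $\Sigma(s)$ in the multiplicative model. These blocks are positive semidefinite and nonsingular, so the smallest eigenvalue $\mu$ of $Q$ is positive.

The vectors $\psi_i=(\psi_i(1),\dots,\psi_i(B))$ are independent, identically distributed and bounded, and they are centred by (A1). By (A2), Lemma A1 and the central limit theorem,

$$
Z_n:=\sqrt n\,\nabla L_n(\beta_0)=-\frac{\kappa}{\sqrt n}\sum_i\psi_i+O_P(n^{-1/2})\longrightarrow-\kappa\xi\quad\text{in distribution.}\tag{A7}
$$

Put $r_n=n^{-1/2}+\lambda_n/n$ and $\delta_n=r_n^{1/2}$. Both tend to zero in either part of the theorems. For all sufficiently small $h$, the total variation of $\beta_0+h$ minus that of $\beta_0$ is exactly $P(h)$. Taylor's formula and Lemma A2 therefore give

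$$
F_n(h):=\Gamma_n(\beta_0+h)-\Gamma_n(\beta_0)=\frac{Z_n^\top h}{\sqrt n}+\frac12h^\top Qh+\frac{\lambda_n}nP(h)+o_P(1)|h|^2,\tag{A8}
$$

where the $o_P(1)$ term is uniform over $|h|\le\delta_n$.

*Proof of 1.* Since $|P(h)|\le c|h|$, with probability tending to one we have

$$
F_n(h)\ge\frac\mu4|h|^2-\eta_n|h|\quad\text{for all }|h|\le\delta_n,\qquad \eta_n=\frac{|Z_n|}{\sqrt n}+\frac{c\lambda_n}n=O_P(r_n).
$$

As $r_n=o(\delta_n)$, with probability tending to one $F_n$ is positive on the sphere $|h|=\delta_n$. It is convex and vanishes at zero, so it is then positive outside the sphere too. Hence minimizers exist and all lie inside the sphere. Each satisfies $F_n(h)\le0$, and so $|h|\le4\eta_n/\mu=O_P(r_n)$.

*Proof of 2.* Define

$$
\Lambda(u,z)=z^\top u+\tfrac12u^\top Qu+\lambda_0P(u).
$$

The function $\Lambda(u,z)-\mu|u|^2/2$ is convex in $u$. Hence $\Lambda(\cdot,z)$ has a unique minimizer $\phi(z)$, and

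$$
\Lambda(u,z)-\Lambda(\phi(z),z)\ge\frac\mu2|u-\phi(z)|^2 .\tag{A9}
$$

Adding (A9) at $(\phi(z'),z)$ and at $(\phi(z),z')$ gives $\mu|\phi(z)-\phi(z')|^2\le(z-z')^\top\{\phi(z')-\phi(z)\}$. So $\phi$ is Lipschitz, and $\phi(Z_n)=O_P(1)$. By part 1, $\hat u=\sqrt n(\hat\beta-\beta_0)$ is also $O_P(1)$.

Since $P$ is positively homogeneous, (A8) gives $nF_n(u/\sqrt n)=\Lambda(u,Z_n)+o_P(1)$ at both $u=\hat u$ and $u=\phi(Z_n)$. The left side is minimized by $\hat u$, so

$$
\frac\mu2|\hat u-\phi(Z_n)|^2\le\Lambda(\hat u,Z_n)-\Lambda(\phi(Z_n),Z_n)\le o_P(1).
$$

By (A7) and the continuity of $\phi$, $\hat u$ converges in distribution to $\phi(-\kappa\xi)$. For $\kappa=2$, this is the limit in Theorem 1. For $\kappa=1$, it has the law stated in Theorem 2, because $\xi$ and $-\xi$ have the same distribution. $\square$

### Proof of Proposition 1

The preceding proof needs only (A7) and Lemma A2, which we now check under the moment conditions.

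*Bounds at a fixed time.* Let $\|\cdot\|_q$ be the $L^q$ norm conditional on $Y_1(t),\dots,Y_n(t)$. Under this conditioning, the $m$ covariates at risk are independent and identically distributed. The functions $e$ and $v$ are bounded, since Jensen's inequality bounds $E(w\mid Y=1)$ away from zero. We claim that

$$
\|Y_i\rho_i\|_2\le c\,aY_i,\qquad \|\bar X-e\|_2\le c(1+m)^{-1/2},\qquad \|\bar X-\bar X_{-j}\|_2\le cY_j/m .\tag{A10}
$$

The first bound and the case $m=0$ are immediate. In the additive model $W=m$, and the other two bounds follow from (A5) by taking second moments.

In the multiplicative model, convexity gives $m/W\le m^{-1}\sum_{j:Y_j=1}w_j^{-1}$. Hence $m/W$ has bounded conditional moments of every order. By Hölder's inequality, so do $\bar X$, $\bar X_{-j}$ and $V$. Expanding the fourth power gives $\|\sum_jw_j(X_j-e)\|_4\le c\,m^{1/2}$. Hölder's inequality in (A5) now proves (A10).

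*The score.* As in Chen et al. (2022), we first remove each subject from its own integrand. By (A1), (A10) and the Cauchy–Schwarz inequality,

$$
E\sum_i\Big|\int(\bar X-\bar X_{-i})\,dM_i\Big|\le2\int E\sum_i|\bar X-\bar X_{-i}|\,Y_i\rho_i\,dt\le c\int a\,dt .
$$

Redefine $R_i=\int(\bar X_{-i}-e)\,dM_i$ and $R_{ij}=\int(\bar X_{-i,-j}-e)\,dM_i$, where $\bar X_{-i,-j}$ omits both subjects. These integrands are independent of subject $i$. For such an integrand $g$, inequality (A4) still holds, because

$$
E\Big|\int g\,dM_i\Big|^2\le2B\int E|g|^2\,E(Y_i\rho_i)\,dt+2\Big(\int a\,dt\Big)\int E|g|^2\,\frac{E(Y_i\rho_i^2)}{a}\,dt
$$

and $E(Y_i\rho_i^l)\le c\,a^lEY_i$ for $l=1,2$. The proof of (A3) is unchanged, so

$$
E\Big|\sum_iR_i\Big|^2\le c\int E\sum_iY_i\Big\{|\bar X_{-i}-e|^2+\sum_{j\ne i}|\bar X_{-i}-\bar X_{-i,-j}|^2\Big\}\,a\,dt .
$$

Apply (A10) to the sample without subject $i$. When $Y_i=1$, the expression in braces has conditional mean at most $c/m$, so the right side is bounded. Thus $\sum_i\int(\bar X-e)\,dM_i=O_P(1)$. The $\psi_i$ are centred by (A1) and square integrable by assumption, and (A7) follows.

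*The Hessian.* Take $q=1$ in the additive model and $q=2$ in the multiplicative model. For fixed $t$, the norm $\|V-v\|_q$ is at most $c$ and tends to zero as $m\to\infty$. In the additive model, this follows from (A10) and the law of large numbers in $L^1$, since

$$
V=m^{-1}\sum_jY_j(X_j-e)^{\otimes2}-(\bar X-e)^{\otimes2}\qquad(m\ge1).
$$

In the multiplicative model, it follows from almost sure convergence and the bounded higher moments of $V$. Now $m\to\infty$ almost surely when $EY(t)>0$. Hence (A6) holds with $E\|V-v\|_q$ in place of $E|V-v|$, which proves convergence of the Hessian at $\beta_0$.

It remains to bound the third derivatives in the multiplicative model. For $|\beta-\beta_0|\le1$, the convexity bound used for $m/W$ shows that the weighted third central moments are at most $cG$, where

$$
G=\Big[m^{-1}\sum_jY_j\exp\{(|\beta_0|+2)|X_j|\}\Big]^2,\qquad \|G\|_2\le c .
$$

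On this ball, the third derivatives of $\ell_n$ are therefore bounded by $cn^{-1}\sum_i\int G\,d\nu_i$. This variable has bounded expectation by (A1) and (A10). The Hessian thus varies by $O_P(\delta_n)$ over $|\beta-\beta_0|\le\delta_n$, and Lemma A2 holds. $\square$
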